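# Pareto spectra of maximal size: the second-order term up to a logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The Pareto capacity $\pi_n$ is the largest number of Pareto eigenvalues of a real $n\times n$ matrix. Counting the eigenvalues of all principal submatrices gives $\pi_n\le n2^{n-1}$. This work determines the difference between these two numbers up to a logarithmic factor. We prove that $\pi_n\le (n-1)2^{n-1}+1$ for every $n$, and that $\pi_n\ge (n-10\log_2 n)2^{n-1}$ for all large $n$. The upper bound extends to polyhedral cones other than subspaces and to pencils $A-\lambda B$ with $B$ positive definite. The extended bound is attained for the cone $\mathbb R^p\times\mathbb R^m_+$ whenever $1\le m\le p+1$.

**Keywords** Complementarity conditions · Pareto capacity · Polyhedral cones · Topological degree

## 1 Introduction

The subject of this paper is the number of solutions of a cone-constrained eigenvalue problem. We write $\mathbb M_n$ for the space of real $n\times n$ matrices, $K^+$ for the dual of a closed convex cone $K\subset\mathbb R^n$, and $A^J$ for the principal submatrix of $A$ indexed by $J$. Given $A,B\in\mathbb M_n$, the problem reads:

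**Problem 1** Find the reals $\lambda$ for which some $x\neq0$ satisfies
$$K\ni x\perp (Ax-\lambda Bx)\in K^+ .$$

These reals form the $K$-spectrum $\sigma_K(A,B)$. When $K=\mathbb R^n_+$ and $B=I_n$ they are called the Pareto eigenvalues of $A$. Pinto da Costa and Seeger [10] introduced the Pareto capacity
$$\pi_n=\max_{A\in\mathbb M_n}\operatorname{card}[\sigma_{\mathbb R^n_+}(A,I_n)].$$
Every Pareto eigenvalue is an eigenvalue of a principal submatrix, so $\pi_n\le n2^{n-1}$ (cf. [13]). The estimate obtained in [10, Sect. 2.3] is
$$2^n-1\le\pi_n\le q_n,\qquad\text{where } q_n=n2^{n-1}-\tfrac12n^2+O(n\log n). \tag{1}$$

Seeger and Vicente-Pérez [15] raised the lower bound to $3(2^{n-1}-1)$. Baillon and Seeger [3, 4] proved $\pi_3=9$ and $\pi_4\le 26$, and Adly [1] recently proved $\pi_4=23$. The order-three case is analyzed further in [2]. The general upper bounds that we know from the literature subtract from $n2^{n-1}$ only a quantity of polynomial size.

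Our main result improves both sides of (1).

**Theorem 1** *One has*
$$\pi_n\le (n-1)2^{n-1}+1\quad\text{for every } n\ge1,$$
$$\pi_n\ge (n-10\log_2 n)\,2^{n-1}\quad\text{for all sufficiently large } n.$$

The theorem gives the leading term of $\pi_n$, but its substance lies in the next term. The defect $\delta_n=n2^{n-1}-\pi_n$ satisfies, for large $n$,
$$2^{n-1}-1\le\delta_n\le 10\cdot 2^{n-1}\log_2 n. \tag{2}$$
Thus every matrix loses exponentially many of the $n2^{n-1}$ candidates, while a suitable matrix loses on average only $O(\log n)$ candidates per principal submatrix. Table 1 displays the upper bound in low dimensions.

**Table 1** Upper bounds for the Pareto capacity

| $n$ | $\pi_n$ | Theorem 1 | $q_n$ |
|---|---|---|---|
| 2 | 3 | 3 | 3 |
| 3 | 9 | 9 | 10 |
| 4 | 23 | 25 | 28 |
| 5 | – | 65 | 73 |
| 6 | – | 161 | 182 |

The upper bound comes from a statement on polyhedral cones, for which finiteness of spectra goes back to [13] (see also [14]). A matrix $B$, symmetric or not, is called positive definite if $\langle x,Bx\rangle>0$ for all $x\ne0$. Faces are nonempty, and $K$ is one of its own faces.

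**Theorem 2** *Let $K\subset\mathbb R^n$ be a polyhedral convex cone that is not a linear subspace. For every $A\in\mathbb M_n$ and every positive definite $B\in\mathbb M_n$,*
$$\operatorname{card}[\sigma_K(A,B)]\le 1+\sum_{F\text{ face of }K}2\left\lfloor \frac{\dim F}{2}\right\rfloor . \tag{3}$$

No genericity is assumed. The bound (3) is exact for the cones of the contact problem in [10, Example 1], provided that there are enough free variables.

**Theorem 3** *Let $K=\mathbb R^p\times\mathbb R^m_+$ with $1\le m\le p+1$. Then*
$$\max_{A\in\mathbb M_{p+m}}\operatorname{card}[\sigma_K(A,I_{p+m})]=(2p+m-1)2^{m-1}+1 .$$

Section 2 is devoted to the upper bounds and Sect. 3 to the constructions.

## 2 The polyhedral eigenvalue problem

In this section $K$ and $B$ are as in Theorem 2, and $M_\lambda=A-\lambda B$.

Degree theory is a classical tool for complementarity problems [5, 6]. It was applied to eigenvalues of variational inequalities by Quittner [11]. Adly [1] uses the related fixed point index to show that a generic Pareto spectrum has odd cardinality. What we add is a comparison between the degree and the signs of the determinants attached to the faces of $K$.

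### 2.1 Introducing the normal map

Let $\Pi_K$ be the metric projection onto $K$. For a face $F$, let $E_F$ be the orthogonal projector onto $\operatorname{span}F$, and put
$$F^\diamond=K^+\cap F^\perp,\qquad C_F=F-F^\diamond .$$
We use the following standard facts on the normal manifold (cf. [12] or [6, Chap. 4]). The sets $C_F$ are $n$-dimensional polyhedral cones that cover $\mathbb R^n$ and have disjoint interiors. The interior of $C_F$ is $\operatorname{ri}F-\operatorname{ri}F^\diamond$, and $\Pi_K=E_F$ on $C_F$. Since $K$ has at least two faces, no $C_F$ equals $\mathbb R^n$.

The normal map of a matrix $M$ is
$$\Phi_M(u)=M\,\Pi_K(u)+u-\Pi_K(u).$$
By Moreau's theorem [9], each $u$ decomposes uniquely as $u=x-y$ with $K\ni x\perp y\in K^+$. Then $x=\Pi_K(u)$ and $\Phi_M(u)=Mx-y$. Hence $\Phi_{M_\lambda}$ vanishes at a nonzero point if and only if $\lambda\in\sigma_K(A,B)$.

If $\Phi_M$ vanishes only at the origin, then it is proper, by positive homogeneity, and has a Brouwer degree $\deg\Phi_M$. This degree can be computed at any value of the map. It is constant along continuous paths of such matrices $M$.

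On $C_F$ the map $\Phi_{M_\lambda}$ coincides with the matrix
$$L_F(\lambda)=M_\lambda E_F+I_n-E_F .$$
If the columns of $V$ form an orthonormal basis of $\operatorname{span}F$, then
$$\chi_F(\lambda):=\det L_F(\lambda)=\det(V^TAV-\lambda V^TBV),$$
with $\chi_{\{0\}}=1$. As $\det(V^TBV)>0$, the polynomial $\chi_F$ has degree $\dim F$. It is positive near $-\infty$ and has the sign $(-1)^{\dim F}$ near $+\infty$.

Let $Z$ be the finite set of all real roots of the polynomials $\chi_F$. If $x$ solves Problem 1 and $x\in\operatorname{ri}F$, then $M_\lambda x\in F^\diamond$, and so $\chi_F(\lambda)=0$. Thus $\sigma_K(A,B)\subset Z$. For $\lambda\notin Z$ define
$$\nu(\lambda)=\deg\Phi_{M_\lambda}+\operatorname{card}\{F:\chi_F(\lambda)<0\}.$$
This function is constant on each component of $\mathbb R\setminus Z$.

**Lemma 1** *One has $\nu=1$ near $-\infty$ and $\nu=\omega$ near $+\infty$, where $\omega$ is the number of odd-dimensional faces of $K$.*

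*Proof* If $M$ or $-M$ is positive definite, then $x\perp Mx$ forces $x=0$, so $\Phi_M$ vanishes only at the origin. A linear homotopy therefore gives $\deg\Phi_{M_\lambda}=\deg\Phi_{I_n}$ near $-\infty$ and $\deg\Phi_{M_\lambda}=\deg\Phi_{-I_n}$ near $+\infty$.

The map $\Phi_{I_n}$ is the identity and has degree $1$. Now take $a\in K$ with $-a\notin K$, and suppose that $\Phi_{-I_n}(u)=-x-y=a$. Then $-y=a+x\in K$ and $y\in K^+$, so $y=0$ and $-a=x\in K$, a contradiction. Hence $\Phi_{-I_n}$ is not onto and has degree $0$. The signs of the $\chi_F$ at infinity complete the proof. □

### 2.2 The jump at an eigenvalue

Let $\lambda\notin Z$, and let $q$ be a vector such that, for each $F$, the point $L_F(\lambda)^{-1}q$ is not on the boundary of $C_F$. Computing the degree at $q$ gives
$$\deg\Phi_{M_\lambda}=\sum_{F:\ L_F(\lambda)^{-1}q\in C_F}\operatorname{sgn}\chi_F(\lambda).$$
Consequently $\nu(\lambda)=\sum_F\nu_F(\lambda,q)$, where
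$$\nu_F(\lambda,q)=\begin{cases}1&\text{if }\chi_F(\lambda)>0\text{ and }L_F(\lambda)^{-1}q\in C_F,\\ 1&\text{if }\chi_F(\lambda)<0\text{ and }L_F(\lambda)^{-1}q\notin C_F,\\ 0&\text{otherwise.}\end{cases} \tag{4}$$

For $\lambda_0\in Z$, let $\mu(\lambda_0)$ be the sum over all faces of the multiplicity of $\lambda_0$ as a root of $\chi_F$.

**Proposition 1** *For each $\lambda_0\in Z$,*
$$\nu(\lambda_0+)-\nu(\lambda_0-)\le\mu(\lambda_0).$$
*The inequality is strict if $\lambda_0\in\sigma_K(A,B)$.*

*Proof* Let $\mathcal S=\{F:\chi_F(\lambda_0)=0\}$. Call $q$ generic if, for every face $F$ and every facet normal $a$ of $C_F$, the rational function $\lambda\mapsto\langle a,L_F(\lambda)^{-1}q\rangle$ is not identically zero and, when $F\notin\mathcal S$, does not vanish at $\lambda_0$. The nongeneric vectors form a finite union of proper subspaces.

For generic $q$, the function $\nu_F(\cdot,q)$ takes constant values $\nu_F^-(q)$ and $\nu_F^+(q)$ immediately to the left and to the right of $\lambda_0$. These two values agree if $F\notin\mathcal S$. Therefore
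$$\nu(\lambda_0+)-\nu(\lambda_0-)=\sum_{F\in\mathcal S}\big(\nu_F^+(q)-\nu_F^-(q)\big)\le\operatorname{card}\mathcal S\le\mu(\lambda_0).$$

Suppose that equality holds throughout and that $\lambda_0$ has an eigenvector $x^0$. Let $F$ be the face with $x^0\in\operatorname{ri}F$, and put $y^0=M_{\lambda_0}x^0\in F^\diamond$. Then $F\in\mathcal S$, the root $\lambda_0$ of $\chi_F$ is simple, and
$$\nu_F^-(q)=0,\quad\nu_F^+(q)=1\qquad\text{for every generic } q. \tag{5}$$
There are two cases.

*Case 1: $\chi_F$ passes from negative to positive.* By (4) and (5), for every generic $q$ the point $L_F(\lambda)^{-1}q$ lies in the interior of $C_F$ when $\lambda\ne\lambda_0$ is near $\lambda_0$. Applying this to $q$ and $-q$ gives $0\in\operatorname{int}C_F$. This is impossible because $C_F\neq\mathbb R^n$.

*Case 2: $\chi_F$ passes from positive to negative.* Now (4) and (5) say that, for every generic $q$, one has $L_F(\lambda)^{-1}q\notin C_F$ when $\lambda\ne\lambda_0$ is near $\lambda_0$. We exhibit a generic $q$ for which this fails.

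Since $\chi_F'(\lambda_0)\ne0$, the adjugate of $L_F(\lambda_0)$ has rank one. Its range is the kernel of $L_F(\lambda_0)$, which is spanned by $x^0-y^0$. Hence
$$L_F(\lambda)^{-1}=\frac{(x^0-y^0)h^T}{\lambda-\lambda_0}+R(\lambda),$$
where $h\ne0$ and $\|R(\lambda)\|\le r$ near $\lambda_0$, for some constant $r$.

Take $e\in\operatorname{ri}F^\diamond$, and note that $L_F(\lambda)e=e$ for all $\lambda$. Since $x^0-e\in\operatorname{int}C_F$, there is $\tau>0$ such that $C_F$ contains the closed ball of radius $r$ centered at $\tau(x^0-e)$. Choose $q_0$ with $\|q_0\|<1$ and $\langle h,q_0\rangle>0$ so that $q=q_0-\tau e$ is generic. With $\alpha=\langle h,q_0\rangle/(\lambda-\lambda_0)$ one gets
$$L_F(\lambda)^{-1}q=\big[\tau(x^0-e)+R(\lambda)q_0\big]+\big[(\alpha-\tau)x^0-\alpha y^0\big].$$
For $\lambda>\lambda_0$ close to $\lambda_0$, one has $\alpha\ge\tau$, and both brackets belong to $C_F$. So does their sum, which is the desired contradiction. □

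### 2.3 Counting the eigenvalues

*Proof of Theorem 2* Sum the inequalities of Proposition 1 over $Z$ and use Lemma 1:
$$\omega-1\le\sum_{\lambda_0\in Z}\mu(\lambda_0)-\operatorname{card}[\sigma_K(A,B)]\le\sum_F\dim F-\operatorname{card}[\sigma_K(A,B)].$$
Since $\sum_F\dim F-\omega=\sum_F2\lfloor\dim F/2\rfloor$, this is (3). □

For $m\ge1$, the cone $\mathbb R^p\times\mathbb R^m_+$ has $\binom mk$ faces of dimension $p+k$. Thus $\sum_F\dim F=(2p+m)2^{m-1}$ and $\omega=2^{m-1}$. We obtain
$$\operatorname{card}[\sigma_{\mathbb R^p\times\mathbb R^m_+}(A,B)]\le(2p+m-1)2^{m-1}+1. \tag{6}$$
The case $p=0$ is the upper bound in Theorem 1.

## 3 The Pareto eigenvalue problem

### 3.1 From polynomials to Pareto spectra

Let $N\in\mathbb M_n$ be strictly lower triangular and let $f,g\in\mathbb R^n$. For each $J\subset\{1,\dots,n\}$, the recursion
$$z=f+Nx,\qquad x_j=\begin{cases}sz_j&\text{if }j\in J,\\0&\text{if }j\notin J\end{cases} \tag{7}$$
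defines vectors $x$ and $z$ of polynomials in $s$. Their dependence on $J$ is left implicit. Put $\varphi_J=1-\langle g,x\rangle$. A pair $(J,s)$ is called *admissible* if $s$ is a simple positive root of $\varphi_J$ and all $n$ components of $z(s)$ are positive.

The perturbation step in the next lemma is known (cf. [1, Propositions 2.6 and 2.7] and the work on regular Pareto eigenvalues quoted there). We include it for completeness.

**Lemma 2** *There is a matrix in $\mathbb M_n$ that has, for each admissible pair $(J,s)$, a Pareto eigenvalue with an eigenvector of support $J$, all these eigenvalues being distinct.*

*Proof* Let $A=N+fg^T$, and let $E_J$ be the coordinate projector associated with $J$. One has $x=s(I_n-sE_JN)^{-1}E_Jf$ and $\det(I_n-sE_JN)=1$. The rank-one determinant formula gives
$$\det(I_{|J|}-sA^J)=\det(I_n-sE_JA)=\varphi_J(s).$$

Let $(J,s)$ be admissible. Then $\lambda=1/s$ is a simple eigenvalue of $A^J$. Since $\langle g,x\rangle=1$, one has $Ax=z$ and $Ax-\lambda x=(I_n-E_J)z$. So $x$ is positive on $J$ and zero elsewhere, while $Ax-\lambda x$ is zero on $J$ and positive elsewhere. A simple eigenpair depends continuously on the matrix, so such a solution survives small perturbations of $A$. Distinct eigenvalues attached to the same $J$ remain distinct.

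It remains to separate different supports. For nonempty $I\neq J$, the resultant of the characteristic polynomials of $A^I$ and $A^J$ is a nonzero polynomial in the entries of $A$. To see this, suppose that $J\not\subset I$, and take a matrix that is a cyclic permutation on $J$ and zero elsewhere. Its submatrix on $J$ is nonsingular, and its submatrix on $I$ is nilpotent. Hence an arbitrarily small perturbation of $A$ makes all these resultants nonzero. □

Roots will be created one at a time, on widely separated scales. This is the familiar device for showing that Descartes' rule of signs is sharp; for matrices it appears in Fisher and Fuller [7]. The *leading sign* of a polynomial is the sign of its leading coefficient.

**Lemma 3** *Let $\varphi\neq0$ and $\psi$ be real polynomials, and let $\varepsilon>0$ be small enough.*

(a) *If $\deg\psi\le\deg\varphi$, then $\varphi+\varepsilon\psi$ has the degree and the leading sign of $\varphi$.*

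(b) *If $\deg\psi=\deg\varphi+1$, then $\varphi+\varepsilon\psi$ has the degree and the leading sign of $\psi$. If moreover $\varphi$ and $\psi$ have opposite leading signs, then $\varphi+\varepsilon\psi$ has a simple root that tends to $+\infty$ as $\varepsilon\downarrow0$.*

*Proof* Only the last assertion needs an argument. Let $d=\deg\varphi$, and let $\alpha,\beta$ be the leading coefficients of $\varphi,\psi$. The polynomial $r^{d+1}(\varphi+\varepsilon\psi)(1/r)$ has the form $\alpha r+\beta\varepsilon+O(r^2+\varepsilon|r|)$. By the implicit function theorem, it has a simple root $r=-\beta\varepsilon/\alpha+O(\varepsilon^2)>0$. □

We also use an elementary identity. Suppose that $z_j=b+\sum_{i\in D,\,i<j}x_i$ for all $j$ in an interval $D$. Then (7) gives, by induction,
$$z_j=(1+s)^{|\{i\in J\cap D:\ i<j\}|}\,b\quad(j\in D),\qquad b+\sum_{i\in D}x_i=(1+s)^{|J\cap D|}\,b. \tag{8}$$

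### 3.2 The case of many free variables

The proof of Theorem 3 shows the basic mechanism in its simplest form.

*Proof of Theorem 3* In view of (6), only a construction is needed. We consider the sets $J$ containing $\{1,\dots,p\}$, and write $D=\{p+1,\dots,p+m\}$ and $k=|J\cap D|$.

Put $x_0=1$ and $z_i=x_{i-1}$ for $1\le i\le p$, so that $x_i=s^i$. Every polynomial of degree at most $p$ is then an affine form in $x_1,\dots,x_p$. Take
$$P_0=\prod_{i=1}^p(s-i),\qquad P_1=\sum_{i=0}^p\eta_i\varepsilon_is^i,$$
where $\eta_0=1$, $\eta_i=(-1)^{p-i}$ for $i\ge1$, and the $\varepsilon_i$ are positive. For $j\in D$ set $z_j=P_1+\sum_{i\in D,\,i<j}x_i$. By (8), the affine form
$$Q=P_0-P_1-\sum_{i\in D}x_i$$
equals $P_0-(1+s)^kP_1$. Its constant term is nonzero for small $\varepsilon_0$, and division by this term puts it in the form $\varphi_J$. A simple positive root of $Q$ is admissible as soon as $P_1>0$ there.

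Introduce $\varepsilon_0,\varepsilon_1,\dots,\varepsilon_p$ in this order, each sufficiently small given the preceding ones. The first step turns the $p$ roots of $P_0$ into admissible roots, and later steps preserve admissibility. Every sufficiently large simple root of $Q$ is admissible too, because $(1+s)^kP_1=P_0>0$ there.

Let $k\ge1$. As $k\le p+1$, the degree of $Q$ rises from $p$ to $p+k$ by unit steps. Its successive leading signs are
$$+1,\ -\eta_{p+1-k},\ \dots,\ -\eta_p=-1.$$
The number of sign changes in this list is odd, and at most one of the $k$ steps fails to be a sign change. By Lemma 3, we gain $k$ admissible roots if $k$ is odd and $k-1$ if $k$ is even. The number of admissible pairs is therefore at least
$$\sum_{k=0}^m\binom mk(p+k)-(2^{m-1}-1)=(2p+m-1)2^{m-1}+1.$$
A Pareto eigenvector whose support contains $\{1,\dots,p\}$ solves Problem 1 for $K=\mathbb R^p\times\mathbb R^m_+$. Lemma 2 completes the proof. □

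### 3.3 Description of the general construction

In the preceding proof, the powers $s,\dots,s^p$ were supplied by indices present in every $J$. In the Paretian case there are no such indices. We replace them by a chain of indices carrying alternating signs. For a typical $J$, a chain of length $h$ supplies about $h/3$ consecutive powers of $s$.

The indices of the chain must eventually contribute their full share of roots as well. For this reason two chains take turns, each helping to use up an initial segment of the other. Their lengths decrease geometrically, and each turn costs at most one root.

Let $n$ be large, and put
$$w=\lceil\log_2n\rceil,\qquad T=\lceil\log_{6/5}n\rceil,\qquad a_t=\frac{n-2w}{3}\Big(\frac56\Big)^{t-1}.$$
Cut $\{1,\dots,n\}$ into consecutive intervals, possibly empty, in the order
$$S_1,\ S_2,\ \dots,\ S_{T+2},\ D_T,\ D_{T-1},\ \dots,\ D_1 .$$
For $1\le t\le T$ their sizes are
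$$|S_t|=\lfloor a_t\rfloor-\lfloor a_{t+2}\rfloor,\qquad |D_t|=\lfloor\tfrac76a_t\rfloor-\lfloor\tfrac76a_{t+1}\rfloor .$$
Since $\frac76a_{T+1}<1$, these sizes add up to $\lfloor a_1\rfloor+\lfloor a_2\rfloor+\lfloor\frac76a_1\rfloor$, which lies between $n-2w-2$ and $n-2w$. The remaining indices are shared between $S_{T+1}$ and $S_{T+2}$, each receiving at least $w$ of them. We call these two intervals the *pads*.

For $1\le t\le T+2$, let
$$H_t=S_t\cup S_{t+2}\cup S_{t+4}\cup\cdots .$$
Thus $H_t$ consists of $\lfloor a_t\rfloor$ indices followed by one pad. The two chains are $H_1$ and $H_2$, and $H$ denotes their union. Give each $j\in H$ a sign $\eta_j$. The sign is $+1$ on the pads, and it alternates along the rest of each chain.

A *run* of $J\cap H_t$ is a maximal block of consecutive elements of this set having the same sign. To each $J$ we attach the integers
$$k_t=|J\cap S_t|,\qquad d_t=|J\cap D_t|,\qquad \ell_t=\text{number of runs of }J\cap H_t,$$
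$$u_t=k_1+\dots+k_t,\qquad v_t=d_1+\dots+d_t,\qquad e_t=u_t+\ell_{t+2},$$
with $u_0=v_0=0$.

The parameters of the construction are numbers $N_{ji}\ge0$, for $i<j$ in $H$, and the coefficients of the affine forms
$$P_t=c_t+\sum_{j\in H_{t+2}}g_{tj}x_j\qquad(0\le t\le T).$$
Define further affine forms by $b_T=P_T$ and $b_{t-1}=P_{t-1}-b_t-\sum_{i\in D_t}x_i$. Then set
$$z_j=1+\sum_{i\in H,\,i<j}N_{ji}x_i\quad(j\in H),\qquad z_j=b_t+\sum_{i\in D_t,\,i<j}x_i\quad(j\in D_t). \tag{9}$$
The form $b_t$ involves only indices that precede $D_t$. Hence (9) is a system of type (7), with coefficients independent of $J$. The constant term of $b_0$ is $\sum_t(-1)^tc_t$, and it will be kept close to $1$. We take for $\varphi_J$ the quotient of $b_0$ by this constant.

Put
$$Q_t=\sum_{r=0}^t(-1)^r(1+s)^{v_r}P_r .$$
By (8), one has $b_{t-1}=P_{t-1}-(1+s)^{d_t}b_t$. It follows that
$$b_0=Q_T,\qquad b_0=Q_{t-1}+(-1)^t(1+s)^{v_t}b_t\quad(1\le t\le T). \tag{10}$$

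**Definition 1** A *good root of level $t$* for $J$ is a simple positive root $s$ of $Q_t$ such that $(-1)^rQ_r(s)>0$ for $0\le r<t$.

**Lemma 4** *If $s$ is a good root of level $T$ for $J$, then $(J,s)$ is admissible.*

*Proof* For $j\in H$ one has $z_j(s)\ge1$. Since $b_0(s)=0$, formula (10) gives $(1+s)^{v_t}b_t(s)=(-1)^{t-1}Q_{t-1}(s)>0$. By (8), $z_j(s)>0$ for all $j\in D_t$. □

The parameters are chosen as follows.

- *Initialization.* Set $N_{ji}=1$ if $i<j$ lie in the same chain and have opposite signs, and $N_{ji}=0$ otherwise. Set $c_0=1$, and set all other coefficients of the $P_t$ to zero.
- *Stage $0$.* Perform operation (C) below with $t=0$.
- *Stage $t$, for $t=1,\dots,T$.* Perform in turn:

  (A) Add a small positive number to $N_{ji}$ for all $i<j$ with $i\in S_1\cup\dots\cup S_t$ and $j\in H_t$.

  (B) Give $c_t$ a small positive value.

  (C) For each $j\in H_{t+2}$, in increasing order, set $g_{tj}=\eta_j\varepsilon_{tj}$ with $\varepsilon_{tj}>0$ small.

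Each small number is chosen after all the preceding ones. It has to meet finitely many smallness requirements for each of the $2^n$ sets $J$, so a common choice exists. The requirements are those of Lemma 3, as applied in Sect. 3.4, together with the survival of the good roots already found.

Survival is checked as follows. Good roots of a given level persist under small changes of the parameters, by the implicit function theorem. This covers (A) and (C). Just before (B), one has $Q_t=Q_{t-1}$. After (B), each good root of level $t-1$ has moved to a nearby simple root of $Q_t$, at which
$$(-1)^{t-1}Q_{t-1}(s)=c_t(1+s)^{v_t}>0.$$
It has therefore become a good root of level $t$. So the number of good roots found never decreases, for any $J$.

### 3.4 Roots produced by a given index set

**Lemma 5** *Let $0\le t\le T$. The following statements hold after operation (A) of stage $t$ (from the outset if $t=0$), and throughout stage $t+1$ if $t<T$.*

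(a) *If $j$ belongs to the $\rho$-th run of $J\cap H_{t+2}$, then $x_j$ has degree $u_t+\rho$ and positive leading sign.*

(b) *Suppose that $J$ meets both pads. Let $r\le t$ have the parity of $t$, and suppose that stage $r$ is finished. Then $P_r$ has degree $e_t$ and positive leading sign.*

*Proof* Draw an arc from $i$ to $j$ in $H$ when $N_{ji}>0$. For $j\in J\cap H$, the polynomial $x_j$ has nonnegative coefficients. By (9), its degree is the largest number of vertices of a path in $J\cap H$ ending at $j$.

Write $S=S_1\cup\dots\cup S_t$. During the period considered, the arcs inside $H_{t+2}$ are the initial ones, and every arc entering $H_{t+2}$ from outside starts in $S$. Indeed, operation (A) of stage $t+1$ creates only arcs ending in the other chain. Also, all predecessors of a vertex of $S$ lie in $S$. A path in $J$ ending in the $\rho$-th run of $J\cap H_{t+2}$ therefore has at most $u_t$ vertices in $S$, followed by at most $\rho$ vertices in $H_{t+2}$.

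This bound is attained. The operations (A) of stages $1,\dots,t$ have joined every two elements of $S$, and have joined every element of $S$ to every element of $H_{t+2}$. So one can pass through all of $J\cap S$ and then through one element of each of the first $\rho$ runs. This proves (a).

For (b), note that $H_{r+2}\subset S\cup H_{t+2}$ and that $\deg x_j\le u_t$ for $j\in J\cap S$. Among the $x_j$ occurring in $P_r$, the largest degree is thus $e_t\geq 1$. It is attained exactly on the last run of $J\cap H_{t+2}$. This run meets a pad, so its sign is $+1$ and the corresponding coefficients $g_{rj}$ are positive. □

**Proposition 2** *Let $0\le\theta\le T$. Suppose that $J$ meets both pads and that, for $1\le t\le\theta$,*
$$k_t+d_t\le\ell_{t+1}, \tag{11}$$
$$|k_t+\ell_{t+2}-\ell_{t+1}|<d_r\qquad(1\le r<t). \tag{12}$$
*Then, at the end of the construction, $J$ has at least $u_\theta+v_\theta-\theta$ good roots of level $T$.*

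*Proof* Put $\Delta_t=v_t+e_t$. In stage $0$, the degree of $Q_0$ rises from $0$ to $\Delta_0=\ell_2$ by unit steps, one for each run of $J\cap H_2$. The leading sign changes at each step except possibly the first. By Lemma 3, this yields at least $\Delta_0-1$ good roots.

Now let $1\le t\le\theta$, and consider the situation just after operation (A) of stage $t$. Apply Lemma 5(b) with $t$ and with $t-1$. The polynomials $P_0,\dots,P_{t-1}$ have positive leading signs, and their degrees are alternately $e_t$ and $e_{t-1}$, the last one being $e_{t-1}$. Observe that
$$e_t-e_{t-1}=k_t+\ell_{t+2}-\ell_{t+1}.$$
So (12) shows that the degrees of $(1+s)^{v_r}P_r$ are strictly increasing for $r=0,\dots,t-1$. Consequently,
$$\deg Q_{t-1}=\Delta_{t-1},\qquad (-1)^rQ_r\ \text{ has positive leading sign for }0\le r<t .$$
The polynomials $Q_0,\dots,Q_{t-1}$ are not affected by (B) and (C). Hence, during the rest of stage $t$, every simple root of $Q_t$ beyond a fixed threshold is good.

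Operation (B) adds to $Q_t$ a term of degree $v_t$. By (11), this is at most $\Delta_{t-1}$, so the degree and the leading sign of $Q_t$ do not change.

In operation (C), an index $j\notin J$ contributes nothing. An index $j$ in the $\rho$-th run of $J\cap H_{t+2}$ contributes a small positive multiple of
$$(-1)^t\eta_j(1+s)^{v_t}x_j .$$
By Lemma 5(a), this term has degree $v_t+u_t+\rho$, and its leading sign alternates with $\rho$. Condition (11) gives
$$v_t+u_t=\Delta_{t-1}+k_t+d_t-\ell_{t+1}\le\Delta_{t-1},$$
while the last run corresponds to the degree $\Delta_t$.

If $\Delta_t>\Delta_{t-1}$, the degree of $Q_t$ therefore rises from $\Delta_{t-1}$ to $\Delta_t$ by unit steps. The leading sign changes at every step except possibly the first. By Lemma 3, each change creates a simple root as large as we please, hence a new good root. Stage $t$ thus adds at least $\Delta_t-\Delta_{t-1}-1$ good roots. This statement is trivially true when $\Delta_t\le\Delta_{t-1}$.

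Summing over the stages $0,\dots,\theta$ gives at least $\Delta_\theta-\theta-1$ good roots, and they survive the remaining stages. Finally, $\Delta_\theta-1\ge u_\theta+v_\theta$ because $\ell_{\theta+2}\ge1$. □

### 3.5 Expected number of roots

Let $J$ be uniformly distributed over the subsets of $\{1,\dots,n\}$, and let $\gamma(J)$ be its final number of good roots of level $T$. Lemmas 2 and 4 give
$$\pi_n\ge2^n\,\mathbb E[\gamma(J)]. \tag{13}$$

We use McDiarmid's inequality [8]. It states that if a function $X$ of $h$ independent variables changes by at most $c$ when one variable is changed, then
$$\operatorname{Prob}[\,|X-\mathbb EX|\ge\xi\,]\le2\exp\big(-2\xi^2/(hc^2)\big)\qquad(\xi>0).$$

**Proposition 3** *There is an absolute constant $C_0$ such that $\mathbb E[\gamma(J)]\ge n/2-w-T-C_0$.*

*Proof* Consider an alternating sequence of $h$ signs, each retained independently with probability $1/2$. The $i$-th sign starts a run if it is retained and the previous retained sign either does not exist or lies at odd distance. This has probability
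$$\frac12\Big(2^{-(i-1)}+\sum_{d<i,\ d\text{ odd}}2^{-d}\Big)=\frac13+O(2^{-i}).$$
So the expected number of runs is $h/3+O(1)$. Inserting or deleting one sign changes the number of runs by at most $2$, and appending a subset of a pad changes it by at most $1$.

For $1\le t\le T$, it follows that, up to bounded errors, the expectations of
$$k_t,\quad d_t,\quad \ell_{t+1},\quad \ell_{t+2}$$
are respectively $33$, $21$, $60$ and $50$ times $a_t/216$. Let $G_t$ be the event that each of the four variables is within $0.4\,a_t/216$ of the indicated multiple of $a_t/216$. Leaving the pads aside, each variable depends on at most $a_t$ indices. McDiarmid's inequality then gives absolute constants $C,c>0$ such that
$$\operatorname{Prob}[G_t\text{ fails}]\le Ce^{-ca_t}.$$
Small values of $a_t$ are covered by enlarging $C$.

If $G_1,\dots,G_t$ hold, then (11) and (12) hold for this $t$. Indeed, in units of $a_t/216$,
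$$k_t+d_t\le54.8<59.6\le\ell_{t+1},$$
$$|k_t+\ell_{t+2}-\ell_{t+1}|\le24.2<\tfrac65\cdot20.6\le d_r\qquad(r<t).$$

Apply Proposition 2 with the largest $\theta$ such that $G_1,\dots,G_\theta$ hold. Since
$$\sum_{r=t}^T(|S_r|+|D_r|)\le a_t+a_{t+1}+\tfrac76a_t=3a_t,$$
one obtains, for every $J$,
$$\gamma(J)\ge u_T+v_T-T-\sum_{t=1}^T3a_t\,\mathbf 1[G_t\text{ fails}]-n\,\mathbf 1[J\text{ misses a pad}].$$

Now take expectations. One has $\mathbb E[u_T+v_T]\ge n/2-w-1$. The probability of missing a pad is at most $2\cdot2^{-w}\le2/n$. Finally, $a_t=6(a_t-a_{t+1})$, so
$$\sum_ta_te^{-ca_t}\le6\int_0^\infty e^{-ca}\,da=\frac6c .$$
These three estimates prove the proposition. □

*Proof of Theorem 1* The upper bound is (6) with $p=0$. By (13) and Proposition 3,
$$\pi_n\ge(n-2w-2T-2C_0)\,2^{n-1}.$$
Moreover,
$$2w+2T\le\Big(2+\frac{2}{\log_2(6/5)}\Big)\log_2n+4\le9.7\log_2n+4 .$$
The lower bound follows for all sufficiently large $n$. □

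**Remark 1** The eigenvalues counted here are simple eigenvalues of principal submatrices, and they satisfy strict complementarity. The lower bound in Theorem 1 is therefore achieved on a nonempty open subset of $\mathbb M_n$.

## 4 By way of conclusion

The two sides of Theorem 1 have a common source, namely parity. The degree argument shows that a loss of one eigenvalue is unavoidable for about half of the index sets, on average. With at least $m-1$ free variables alongside $m$ constrained ones, this is the only loss, and Theorem 3 gives the exact maximum. Without free variables, our construction may incur the same loss once in each of its $O(\log n)$ stages.

We have not closed the resulting logarithmic gap in (2). In particular, we do not know whether $\delta_n/2^n$ is bounded. The constant $10$ has not been optimized, and the dimension from which the lower bound applies has not been computed. Since $\pi_4=23$, the Paretian upper bound is not attained in every dimension.
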